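# Errorless retrieval at every level of highly branched hierarchies in nonmonotonic associative memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hebbian network storing hierarchically correlated patterns, each level of the hierarchy competes with the levels above it. We prove that nonmonotonic transfer lets the levels coexist. A continuous-time network of $N$ neurons stores only the $\alpha N$ leaves of a forest of any depth, with parent–child correlations bounded away from zero and one. Suppose that the transfer function $f$ crosses zero downward at $\theta$, that $\alpha$ is below an explicit loading determined by $f$ alone, and that each ancestor has at least $C\log N$ children. With high probability, every ancestor is then retrieved permanently and without error from all initial potentials in a macroscopic neighbourhood of $\theta$ times its pattern. Logarithmic branching is necessary. For $1/|f'(\theta)|<\alpha<1$, equilibria with potentials near $\pm\theta$ are unstable, and the two loadings coincide for a class of transfer functions. At small extensive loading, a transfer function with slope matched to $\alpha$ also retrieves every stored leaf without error. Conversely, every equilibrium with potentials near $\pm\theta$ is close to a vertex of the forest, up to sign. For sigmoid transfer and regular hierarchies with large branching $s$ at small loading, reversing $O(N/s)$ neurons suffices to leave the basin of any equilibrium that represents a non-root vertex.

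## I. INTRODUCTION

An associative memory should restore a pattern from a damaged copy. The Hopfield network [1] does so without errors for order $N/\log N$ independent patterns [2]. Rigorous capacity bounds are also known for Markov correlations [3].

Hierarchical data pose a further task: the network should represent the categories as well as their members. Classical constructions achieve this by using the ancestors in the learning rule [4,5]. When Hebb's rule receives only the descendants, mixed states compete with individual memories [6], and large families lose their members as the ancestor emerges [7,8]. Ref. [9] estimates the capacity for ancestors in the one-level case. Ref. [10] treats deep trees in dense Hopfield models by a single-flip signal-to-noise analysis. There the ancestors are stabilized with interactions of degree proportional to $\log N$ and quasi-polynomially many examples, while the leaves become less stable as the branching grows.

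Nonmonotonic neurons offer another route. Morita observed numerically that they improve retrieval, also for clustered patterns [11]. Errorless states for independent patterns were analyzed in Refs. [12,13], and inference of one level of concepts in Ref. [14]. Kabashima and Mimura developed a dynamical mean-field theory for these networks [15]. Callegaris and Kabashima extended it to correlated blocks of fixed size [16]. They asked which features of retrieval survive for larger blocks and several levels, and how far these features depend on nonmonotonicity.

We address both questions with bounds that hold for all times. Two obstacles arise. The usual energy function is unavailable, and the largest eigenvalue of the coupling grows with the family sizes, possibly to order $N$. We construct a Lyapunov function whose estimates do not involve this eigenvalue.

The main result is an explicit loading $\alpha_*$ that depends only on the transfer function. Below it, the network retrieves any binary pattern that can be accurately estimated by a linear combination of the stored ones, under a sub-Gaussian assumption. The cue must lie in a fixed macroscopic neighbourhood of the scaled target. In a hierarchy with branching at least $C\log N$, this gives errorless retrieval of all ancestors at all levels. For the transfer function of Ref. [16], these states exist at every loading below $0.177$ patterns per neuron, and states of this kind are unstable between $0.201$ and $1$. At small loading, matching the slope to the loading adds the stored leaves themselves. We also classify the nearly binary equilibria and show that, for regular hierarchies at small loading, sigmoid transfer gives vanishing basin radii below the roots as the branching grows.

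Section II defines the network and the pattern ensembles. Section III develops the stability theory, and Sec. IV derives the results. Section V discusses their scope. Appendices A–C contain the probabilistic estimates and the proofs of the last two theorems.

## II. HIERARCHICALLY CORRELATED ASSOCIATIVE MEMORY

The $p$ stored patterns are the columns of $\Xi\in\{-1,+1\}^{N\times p}$. The loading $\alpha=p/N$ counts patterns per neuron, and thus corresponds to $s\alpha$ in Ref. [16]. The Hebbian coupling and the dynamics of the potentials are

$$
J=\frac1N\Xi\Xi^{\mathsf T}-\alpha I,\qquad \dot a=-a+Jf(a). \tag{1}
$$

The function $f$ is odd and Lipschitz and acts on each coordinate. The parallel dynamics of Ref. [16] is the Euler scheme for Eq. (1) with step $\gamma$. Time is continuous unless stated otherwise.

For a binary target $\zeta$, the number of readout errors is

$$
\operatorname{err}(t)=\#\{i:\zeta_ia_i(t)\le0\}.
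$$

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|$ for the operator norm. The vector $y_S$ equals $y$ on $S$ and zero elsewhere.

We call $f$ *reversing* if it is $C^1$ near some $\theta>0$, with $f(\theta)=0$ and $f'(\theta)<0$. Such a function defines two loadings,

$$
\boxed{\ \alpha_*=\inf_{a\ne\theta}\frac{|a-\theta|}{|f(a)|},\qquad
\alpha_{\rm u}=\frac1{|f'(\theta)|}.\ } \tag{2}
$$

They satisfy $0<\alpha_*\le\alpha_{\rm u}$. The cue is an initial potential with

$$
|a(0)-\theta\zeta|^2\le\delta_0N. \tag{3}
$$

This includes $a(0)=\theta s^0$ for every binary $s^0$ with at most $\delta_0N/(4\theta^2)$ wrong bits, even if these are chosen adversarially. It differs from the protocol of Ref. [16], where the cue is the first output and $a(0)=0$.

Let $\xi_i$ denote row $i$ of $\Xi$. The pairs $(\xi_i,\zeta_i)$ are independent and identically distributed over sites. Dropping the site index, we set $B=\mathbb E[\xi\xi^{\mathsf T}]$ and assume, for some $K\ge1$,

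$$
\mathbb E\,e^{v}\le\exp\!\big(\tfrac12K^2\,\mathbb Ev^2\big)
\quad\text{for every linear form }v\text{ in }(\xi,\zeta). \tag{4}
$$

No upper bound is imposed on $B$. The target enters through its reconstruction error,

$$
\sigma^2=\min_{m\in\mathbb R^p}\big\{\mathbb E(m\cdot\xi-\zeta)^2+\alpha|m|^2\big\}. \tag{5}
$$

A *hierarchy* is a finite forest in which every internal vertex, or ancestor, has at least $s\ge2$ children. At each site, the roots receive independent uniform signs. A vertex $w$ with parent $w'$ receives $\zeta^w$, the product of $\zeta^{w'}$ and an independent sign of mean $b_w\in[b_-,b_+]\subset(0,1)$. Only the leaves are stored. The shape is otherwise arbitrary and may depend on $N$. Depth one contains the ensemble of Refs. [6,16].

Define the innovations $n^w=\zeta^w-b_w\zeta^{w'}$, with $n^w=\zeta^w$ at roots. If parents are listed before children, these are martingale differences with conditional range two and variance at least $1-b_+^2$. Every linear form in the vertex variables is a combination of innovations. In $m\cdot\xi$, the innovation of leaf $\mu$ has coefficient $m_\mu$. Hoeffding's lemma and orthogonality therefore give Eq. (4) for all such forms, with

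$$
K^2=(1-b_+^2)^{-1},\qquad B\ge(1-b_+^2)I. \tag{6}
$$

To bound the error $\sigma_w$ of the target $\zeta^w$, we use the standard linear estimator for broadcasting on trees [17]. For a leaf, let $m^w$ be its coordinate vector. For an ancestor, let $m^w$ be the average of $m^v/b_v$ over its children $v$. Denote by $\epsilon_w$ the expression in braces in Eq. (5) at $m^w$. Distinct subtrees involve distinct innovations and leaves, so

$$
\epsilon_{\rm leaf}=\alpha,\qquad \epsilon_w\le\frac{1+\max_v\epsilon_v}{sb_-^2}.
$$

If $sb_-^2\ge2$, induction gives $\epsilon_v\le1+\alpha$ everywhere. Thus, at any depth,

$$
\sigma_w^2\le\epsilon_w\le\frac{2+\alpha}{sb_-^2}\qquad\text{for every ancestor }w. \tag{7}
$$

The letters $c$ and $C$ denote positive constants that may change between lines. They never depend on $N$ or on the shape of the forest.

## III. STABILITY THEORY

Set $A=\Xi/\sqrt p$ and $\varphi=\alpha f$. The rows of $A$ have unit norm, and

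$$
\dot a=-a+(AA^{\mathsf T}-I)\varphi(a). \tag{8}
$$

We first bound the influence of a small set of neurons. We then show that the remaining neurons pull the network toward a reference state. Finally, we construct that state by convex minimization.

### A. Small sets of neurons

For fixed $(u,u_0)\in\mathbb R^{p+1}$, let $Q(u,u_0)=\mathbb E|Au+u_0\zeta|^2$.

**Lemma 1.** *Assume Eq. (4) and fix $\eta>0$. There is $\delta=\delta(\eta,K)>0$ such that the following hold with probability at least $1-Ce^{-cN}$, uniformly in $p$.*

*(a) For all $(u,u_0)$, with a constant depending only on $K$,*

$$
Q(u,u_0)\le C\big(N^{-1}|Au+u_0\zeta|_1^2+|u|^2\big). \tag{9}
$$

*Any one coordinate may be omitted from the $\ell^1$ norm. If $\alpha\le c(K)$, the term $|u|^2$ may also be omitted.*

*(b) For all $u$ and all $S$ with $\#S\le\delta N$,*

$$
|(Au)_S|^2\le(1+\eta)|u|^2+\eta|Au|^2. \tag{10}
$$

The proof is in Appendix A. The coefficient $1+\eta$ in Eq. (10) is what makes the loading $\alpha_*$ explicit.

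### B. Lyapunov function

We call $\varphi$ *restoring* if $\varphi(\theta)=0$ and there are $0<\omega<\theta/2$ and $0<k\le q<1$ with the following property. Whenever $|a'-\theta|\le\omega$, the chord slope

$$
\frac{\varphi(a)-\varphi(a')}{a-a'}
$$

lies in $[-1,q]$ for all $a\ne a'$, and is at most $-k$ if $|a-a'|\le\omega$. We call $\varphi$ *strictly restoring* if these slopes are also at least $-q$.

If $f$ is reversing and $\alpha<\alpha_*$, then $\varphi$ is strictly restoring. Indeed, put $q_0=\alpha/\alpha_*$ and fix $q\in(q_0,1)$. Choose $r_0$ and $k$ such that $-q\le\varphi'\le-k$ within distance $r_0$ of $\theta$. For $|a-\theta|>r_0$, the chord slope has modulus at most $q_0(r_0+\omega)/(r_0-\omega)$. A sufficiently small $\omega\le r_0/2$ gives the claim.

A *reference state* is a pair with $a^*=(AA^{\mathsf T}-I)x^*$ such that $x_i^*=\varphi(a_i^*)$ outside the set

$$
\mathcal E=\{i:|a_i^*-\theta\zeta_i|>\omega\}.
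$$

Its defect is

$$
\Delta=\sum_{i\in\mathcal E}\big(|a_i^*-\theta\zeta_i|+|x_i^*|\big)^2. \tag{11}
$$

If $\Delta<\omega^2$, then $\mathcal E$ is empty, $\Delta=0$ and $a^*$ is an equilibrium. Along a trajectory, define

$$
d=a-a^*,\qquad X=\varphi(a)-x^*,\qquad E=d+X,
$$

and let $S=\mathcal E\cup\{i:|d_i|>\omega\}$. Since $2\omega<\theta$,

$$
\operatorname{err}(t)\le\#S\le\omega^{-2}\big(|d|^2+\Delta\big). \tag{12}
$$

**Proposition 2.** *Let $\varphi$ be restoring, put $\epsilon=(1-q)/16$, and suppose that Eq. (10) holds with $\eta=\min(\epsilon/12,k/32)$. There are $\delta_1,c,C>0$, depending only on $\omega,k,q,\delta$, such that the following hold whenever $|d(0)|^2+\Delta\le\delta_1N$.*

*(i) If $\varphi$ is strictly restoring, then $|d(t)|^2\le C(e^{-ct}|d(0)|^2+\Delta)$ for all $t\ge0$. This also holds for the Euler scheme if $\gamma\|A\|^2$ is below a constant depending on $\varphi$.*

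*(ii) If $\Delta=0$, then $d$ is bounded and $\int_0^\infty|E|^2dt\le C|d(0)|^2$.*

*Proof.* We combine a quadratic function with an integral of the nonlinearity, as in the Lur'e–Popov method [18]. Write $d=AU+R$, where

$$
\dot U=-U+A^{\mathsf T}X,\qquad \dot R=-R-X,\qquad U(0)=0,\quad R(0)=d(0).
$$

Then $E=AU-\dot R$. Define

$$
\Phi(d)=\sum_i\int_0^{d_i}\big[x_i^*-\varphi(a_i^*+z)\big]dz,
$$

$$
L=\tfrac12\big(|U|^2+|R|^2\big),\qquad V=\Phi(d)+\tfrac12\big(|U|^2-|R|^2\big).
$$

With $P=|U|^2+|\dot R|^2$, differentiation gives

$$
\boxed{\ \dot L=-P+\langle X,E\rangle,\qquad \dot V=-|\dot U|^2+|\dot R|^2.\ } \tag{13}
$$

We first work on a time interval on which $|d|^2+\Delta\le\omega^2\delta N$, so that $\#S\le\delta N$.

*Single neurons.* Write $X_i=\nu_id_i+r_i$. Here $\nu_i$ is the chord slope from $a_i^*$ if $i\notin\mathcal E$, and from $\theta\zeta_i$ otherwise. Then $r_i=0$ outside $\mathcal E$, and $|r_i|\le|a_i^*-\theta\zeta_i|+|x_i^*|$ on $\mathcal E$. Outside $S$ we have $-1\le\nu_i\le-k$, and hence

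$$
X_iE_i=\nu_i(1+\nu_i)d_i^2\le-kE_i^2 .
$$

At every site,

$$
X_iE_i=\tfrac12E_i^2+\tfrac12(X_i^2-d_i^2)\le(\tfrac12-\epsilon)E_i^2+Cr_i^2. \tag{14}
$$

If $r_i=0$, this follows from $d_i^2-X_i^2=(1-\nu_i^2)d_i^2\ge\frac12(1-q)E_i^2$. Otherwise we are in case (i), where $X_i^2\le qd_i^2+r_i^2/(1-q)$ and $E_i^2\le8d_i^2+2r_i^2$.

*The set $S$.* For any vector $y=AU+y'$, Eq. (10) gives

$$
|y_S|^2\le(2+4\eta)\big(|U|^2+|y'|^2\big)+4\eta|y|^2 .
$$

Since $\eta\le1/8$, it follows that

$$
|y_S|^2\le(2+24\eta)\big(|U|^2+|y'|^2\big)+8\eta|y_{S^c}|^2. \tag{15}
$$

Applying this to $y=E$ in Eqs. (13) and (14) yields

$$
\dot L\le-(2\epsilon-12\eta)P-(k-4\eta)|E_{S^c}|^2+C\Delta
\le-c_0\big(P+|E|^2\big)+C\Delta ,
$$

where the last step uses Eq. (15) again and $c_0>0$.

*The Lyapunov function.* Set $H=V+ML$ with $M=\max(12,2/c_0)$. Then

$$
\dot H\le-|\dot U|^2-P-|E|^2+C\Delta. \tag{16}
$$

The chord bounds give

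$$
\tfrac k2|d_{S^c}|^2-|d_S|^2-\Delta\le\Phi(d)\le|d|^2+\Delta .
$$

Equation (15) with $y=d$ gives $|d_S|^2\le10L+\frac k4|d_{S^c}|^2$. Consequently,

$$
c|d|^2-\Delta\le H\le|d|^2+(M+1)L+\Delta. \tag{17}
$$

In particular, $H(0)\le C(|d(0)|^2+\Delta)$. Case (ii) follows by integrating Eq. (16).

In case (i), we also have

$$
(1-q)|d|\le|E|+\sqrt\Delta,\qquad |X|\le|d|+\sqrt\Delta,\qquad |R|\le|\dot R|+|X|.
$$

Thus $H\le C(P+|E|^2+\Delta)$ and $\dot H\le-cH+C\Delta$. Grönwall's inequality gives the stated decay.

*Invariance.* Both cases give $|d|^2+\Delta\le C\delta_1N$. Choose $\delta_1$ so that this is at most $\omega^2\delta N/16$. By continuity, the estimates then hold for all times.

*Discrete time.* Apply the Euler scheme to $(U,R)$, with dots denoting the right-hand sides of their equations. The gradient of $H$ has Lipschitz constant $C\|A\|^2$. One step therefore changes $H$ by at most

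$$
\gamma\dot H+C\gamma^2\|A\|^2\big(|\dot U|^2+|\dot R|^2\big).
$$

For small $\gamma\|A\|^2$, Eq. (16) absorbs the second term. Moreover, $|d(t+\gamma)|\le2|d(t)|+\sqrt\Delta$, which replaces continuity in the invariance argument. ∎

### C. Reference state

Let $\tilde\varphi$ agree with $\varphi$ on $[\theta-\omega,\theta+\omega]$. Suppose that $\rho\ge0$ is convex, $\rho(0)=0$, and

$$
g\in\partial\rho(v)\quad\Longrightarrow\quad\tilde\varphi(\theta+v+g)=-g. \tag{18}
$$

Let $u^*$ minimize

$$
\Psi(u)=\tfrac12|u|^2+\sum_i\rho(v_i(u)),\qquad v_i(u)=\zeta_i(Au)_i-\theta, \tag{19}
$$

and write $v_i^*=v_i(u^*)$. There are $g_i\in\partial\rho(v_i^*)$ such that $u^*=A^{\mathsf T}x^*$, with $x_i^*=-\zeta_ig_i$. The vector $a^*=Au^*-x^*$ satisfies

$$
\zeta_ia_i^*=\theta+v_i^*+g_i. \tag{20}
$$

By Eq. (18), $(x^*,a^*)$ is a reference state.

We control its coordinates by leaving out one site, a device familiar from robust regression [19]. By Eq. (5), there is a deterministic $\bar u$ with

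$$
Q(\bar u,-\theta)+|\bar u|^2=\theta^2\sigma^2N .
$$

Let $\mathcal G$ be the event that Lemma 1 holds and $|A\bar u-\theta\zeta|^2\le2\theta^2\sigma^2N$. Bernstein's inequality gives $\mathbb P(\mathcal G)\ge1-Ce^{-cN}$.

Let $u^{(i)}$ minimize $\Psi^{(i)}=\Psi-\rho(v_i)$. This minimizer is independent of site $i$. Comparing the minima gives

$$
\Psi^{(i)}(u^{(i)})\le\Psi(u^*)\le\Psi(\bar u),\qquad
\rho(v_i^*)\le\rho\big(v_i(u^{(i)})\big). \tag{21}
$$

**Lemma 3.** *Let $\varphi$ be strictly restoring and let $\sigma$ be sufficiently small. With probability at least $1-e^{-c/\sigma^2}-Ce^{-cN}$, the event $\mathcal G$ holds and there is a reference state with*

$$
|a^*-\theta\zeta|^2\le C\sigma^2N,\qquad\Delta\le Ne^{-c/\sigma^2}.
$$

*Proof.* Extend $\varphi$ from $[\theta-\omega,\theta+\omega]$ with slope $-k$ to obtain $\tilde\varphi$. Define $\rho$ by $\rho(0)=0$ and

$$
\rho'\big(a+\tilde\varphi(a)-\theta\big)=-\tilde\varphi(a).
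$$

Then Eq. (18) holds, and $k\le\rho''\le1/(1-q)$ almost everywhere. Equations (20) and (21) give

$$
|a_i^*-\theta\zeta_i|+|x_i^*|\le C|v_i^*|\le C\big|v_i(u^{(i)})\big|. \tag{22}
$$

On $\mathcal G$ we have $\Psi(\bar u)\le C\sigma^2N$, which proves the first bound. Equation (9) with site $i$ omitted also shows that $\mathcal G$ is contained in

$$
\mathcal G_i=\{Q(u^{(i)},-\theta)\le C\sigma^2N\}.
$$

The event $\mathcal G_i$ depends only on the other sites. Conditional on them, $\zeta_iv_i(u^{(i)})$ is a linear form in site $i$, with variance at most $C\sigma^2$ on $\mathcal G_i$. Equations (4) and (22) therefore give

$$
\mathbb E[\Delta\mathbf 1_{\mathcal G}]
\le C\sum_i\mathbb E\Big[v_i(u^{(i)})^2\,\mathbf 1\{|v_i(u^{(i)})|>c\}\,\mathbf 1_{\mathcal G_i}\Big]
\le Ne^{-2c/\sigma^2}.
$$

Markov's inequality completes the proof. ∎

## IV. RESULTS

### A. Basins of the ancestors

**Theorem 1.** *Let $f$ be reversing, let $\alpha<\alpha_*$, and assume Eq. (4). There are $\delta_0,\sigma_0,c,C>0$, depending only on $\alpha f$ and $K$, with the following property. If $\sigma\le\sigma_0$, then with probability at least $1-e^{-c/\sigma^2}-Ce^{-cN}$, every trajectory satisfying Eq. (3) obeys*

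$$
\boxed{\ \operatorname{err}(t)\le CN\big(e^{-ct}+e^{-c/\sigma^2}\big)\quad\text{for all }t\ge0.\ } \tag{23}
$$

*If also $\sigma^2\le c/(3\log N)$ and $N\ge C$, then on the same event these trajectories converge to a common equilibrium $a^*$ with $|a^*-\theta\zeta|^2\le C\sigma^2N$, and*

$$
\operatorname{err}(t)=0\qquad\text{for all }t\ge C\log N .
$$

*The same conclusions hold for the parallel dynamics with $\gamma\le c/(1+\|J\|/\alpha)$.*

*Proof.* For small $\delta_0$ and $\sigma_0$, Lemma 3 gives $|d(0)|^2+\Delta\le\delta_1N$. Proposition 2(i) and Eq. (12) give Eq. (23). Under the stronger condition on $\sigma$, we have $\Delta\le N^{-2}<\omega^2$, so $\Delta=0$. Then $|d(t)|^2\le CNe^{-ct}$, and Eq. (12) gives zero errors after time $C\log N$. The last statement uses $\|A\|^2\le1+\|J\|/\alpha$. ∎

**Corollary.** *Fix a reversing $f$, a loading $0<\alpha<\alpha_*$, and $b_\pm$. Consider any hierarchy with $s\ge C\log N$. With probability $1-O(N^{-2})$, simultaneously for all ancestors, every cue satisfying Eq. (3) gives zero errors at all times $t\ge C\log N$.*

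*Proof.* Combine Eq. (7) and Theorem 1, and take a union bound over the at most $p$ ancestors. ∎

For large fixed $s$, Eq. (23) gives a late-time error fraction at most $Ce^{-cs}$ for each ancestor, with probability at least $1-e^{-cs}-Ce^{-cN}$.

Both dependences on the branching have the best possible order. Suppose that $w$ has $s$ children. Take the cue $\theta\zeta^w$ and set it to zero on a fixed set of $cN$ sites. Given this cue and all other vertices, the erased bits are independent. Each takes either value with probability at least $[(1-b_+)/2]^{s+1}$. Any retrieval procedure therefore makes at least $cNe^{-Cs}$ errors on average, and makes none with probability at most $\exp(-cNe^{-Cs})$.

### B. Critical loading

Call an equilibrium *$\beta$-binary* if $\sum_i(|a_i|-\theta)^2\le\beta N$. The equilibria in the corollary have $\beta=O(1/s)$.

**Theorem 2.** *Let $f$ be reversing and $\alpha_{\rm u}<\alpha<1$. There is $\beta>0$ such that, for arbitrary stored patterns, every $\beta$-binary equilibrium at which $f$ is differentiable is linearly unstable.*

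*Proof.* Let $D=\operatorname{diag}\varphi'(a_i)$, let $T=\{i:D_{ii}\ne0\}$, and let $G=\{i:D_{ii}<-1\}$. Since $\varphi'(\pm\theta)<-1$, we have $\#G\ge(1-C\beta)N$. Consider the symmetric matrix

$$
W(z)=zD_{TT}^{-1}-(AA^{\mathsf T}-I)_{TT}.
$$

For large $z$, it has at most $C\beta N$ positive eigenvalues. At $z=1$, it is positive definite on the vectors $x$ supported in $G$ with $A^{\mathsf T}x=0$. These form a space of dimension at least $(1-\alpha-C\beta)N$.

For small $\beta$, the matrix $W(z)$ is therefore singular at some $z>1$. This $z$ is an eigenvalue of $(AA^{\mathsf T}-I)D$, so the Jacobian of Eq. (8) has the eigenvalue $z-1>0$. ∎

If the steepest chord of $f$ through $(\theta,0)$ is its tangent, then $\alpha_*=\alpha_{\rm u}$. When this value is below one, Theorems 1 and 2 give the exact critical loading of the nearly binary ancestor states. It is the same for all hierarchies covered by the corollary.

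Morita's transfer function is

$$
f(a)=\tanh(c_1a/2)\,\frac{1+\kappa e^{c_2(|a|-h)}}{1+e^{c_2(|a|-h)}},\qquad -1\le\kappa<0 .
$$

It vanishes at $\theta=h-c_2^{-1}\log|\kappa|$. The second factor has Lipschitz constant at most $c_2(1+|\kappa|)/4$. Hence

$$
\alpha_*\ge\frac4{c_2(1+|\kappa|)},\qquad
\alpha_{\rm u}=\frac{1+|\kappa|}{c_2|\kappa|}\coth(c_1\theta/2). \tag{24}
$$

The parameters $(c_1,c_2,h,\kappa)=(50,15,0.5,-0.5)$ of Ref. [16] give $\alpha_*\ge8/45>0.177$ and $\alpha_{\rm u}\approx0.200$. With $\kappa=-1$ instead, both loadings equal $2/15$ to a relative accuracy of $10^{-10}$.

### C. Errorless retrieval of the stored patterns

A stored pattern has $\sigma^2\le\alpha$. For a fixed strictly restoring $\varphi$ and small $\alpha$, Lemma 3 and Proposition 2 therefore give retrieval with a small error fraction. The errors can be removed by taking $f'(\theta)=-1/\alpha$. This matching of slope and loading goes back to Ref. [12].

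Set $\theta=1$. For $0<\ell\le1/8$, let $\varphi_\ell$ be the odd continuous function that is linear on $[-1/2,1/2]$ and satisfies

$$
\varphi_\ell(a)=-\tfrac12\big[a-1+\operatorname{clip}_\ell(a-1)\big],\qquad a\ge\tfrac12. \tag{25}
$$

Here $\operatorname{clip}_\ell$ is the projection onto $[-\ell,\ell]$.

**Theorem 3.** *Assume Eq. (4) and $B\ge\lambda_0I$ with $\lambda_0>0$. There are $\ell,\alpha_0,\delta_0>0$, depending only on $K$ and $\lambda_0$, such that the following hold for $\alpha\le\alpha_0$ and $f=\varphi_\ell/\alpha$.*

*(a) With probability at least $1-Ce^{-cN}$, for every stored pattern and every cue satisfying Eq. (3),*

$$
\operatorname{err}(t)=0\ \text{ for all sufficiently large }t,\qquad
\int_0^\infty\operatorname{err}(t)\,dt\le CN .
$$

*(b) In a hierarchy with $s\ge C\log N$, with probability $1-O(N^{-1})$, the same conclusion holds simultaneously for all leaves and all ancestors.*

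*Proof.* The function $\varphi_\ell$ is restoring with $(\omega,k,q)=(1/4,1/2,5/8)$. Thus $\delta_1$ in Proposition 2 is independent of $\ell$. Choose $\delta_0=\delta_1/4$ and $\ell$ with $4\ell^2\le\delta_0$.

Let $\tilde\varphi$ be Eq. (25) extended to the whole line. Equation (18) holds with

$$
\rho(v)=\tfrac12v^2+\ell|v| .
$$

Suppose that $\max_i|v_i^*|\le\ell/2$. Equation (20) then gives $|a_i^*-\zeta_i|\le2\ell\le\omega$ for all $i$. Hence $\Delta=0$ and $|d(0)|^2\le\delta_1N$.

By Proposition 2(ii), $|E|^2$ has integral at most $CN$. It is uniformly continuous because the trajectory is bounded, so it tends to zero. The map $a\mapsto a+\varphi_\ell(a)$ is odd and nondecreasing, while $\zeta_i(a_i^*+x_i^*)=1+v_i^*\ge1/2$. Each wrong neuron therefore has $|E_i|\ge1/2$, and $\operatorname{err}\le4|E|^2$. It remains to bound $v^*$.

For the stored pattern $\mu$, let $u^\mu$ be $\sqrt p$ times the $\mu$th coordinate vector, so that $v(u^\mu)=0$. We have $Q(u,0)\ge\lambda_0|u|^2/\alpha$. The small-loading form of Eq. (9) gives, for all $u$,

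$$
\Psi(u^\mu+u)-\Psi(u^\mu)\ge\ell|Au|_1-\sqrt p\,|u|
\ge\Big(c\ell\sqrt{\lambda_0/\alpha}-\sqrt\alpha\Big)\sqrt N\,|u| .
$$

This is nonnegative for $\alpha\le c\ell\sqrt{\lambda_0}$. Thus $v^*=0$ for every $\mu$ on a single event, which proves (a).

For an ancestor, $\sigma\le1$, and $\Psi(\bar u)\le C\sigma N$ on $\mathcal G$. Equation (21) bounds $\sum_{j\ne i}|v_j(u^{(i)})|$ by $C\sigma N/\ell$. The small-loading form of Eq. (9) then gives $Q(u^{(i)},-1)\le C\sigma^2N/\ell^2$. Since $|v_i^*|\le|v_i(u^{(i)})|$, conditioning as in Lemma 3 yields

$$
\mathbb P\big(|v_i^*|>\ell/2,\ \mathcal G\big)\le2\exp(-c\ell^4/\sigma^2).
$$

Equation (7) and a union bound over sites and ancestors prove (b). ∎

By Eq. (6), part (a) applies to every hierarchy, with no further condition on branching or depth. It also applies to every fixed block distribution of Ref. [16] with nonsingular covariance, for which Eq. (4) follows from Hoeffding's lemma.

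### D. Classification of nearly binary equilibria

The network has no other memories of the same kind.

**Theorem 4.** *Fix a reversing $f$, a loading $\alpha$, and $b_\pm$. For every $\varepsilon>0$ there is $\beta>0$ such that, in any hierarchy, the following holds with probability at least $1-Cpe^{-cN}$. For each $\beta$-binary equilibrium there is a vertex $w$ with $\sigma_w\le\varepsilon$ such that the readout differs from $\zeta^w$, or from $-\zeta^w$, at no more than $\varepsilon N$ sites.*

The proof is in Appendix B. Together with Theorem 1, this identifies the reconstruction error as the quantity that decides which vertices have nearly binary retrieval states. Equilibria with other distributions of potentials are not excluded.

### E. Sigmoid transfer

Call $f$ *sigmoid* if it is odd, Lipschitz, nondecreasing, and concave on $[0,\infty)$. Call a hierarchy *regular* if all edges have the same correlation $b$ and all vertices of equal depth have the same number of children.

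**Theorem 5.** *For $0<b<1$ there are $\alpha_0,\delta_2,s_0,c,C>0$ with the following property. In a regular hierarchy with $s\ge s_0$ and $\alpha\le\alpha_0$, the following holds with probability at least $1-CNe^{-cN}$, simultaneously for all sigmoid $f$. If an equilibrium has at most $\delta_2N$ errors relative to a non-root vertex, then reversing the signs of some set of at most $CN/s$ potentials gives a trajectory that does not converge to that equilibrium.*

The proof is in Appendix C. The gain and amplitude of $f$ may depend on $N$ and on the patterns. By contrast, each equilibrium in the corollary recovers from the reversal of any $cN$ potentials, however large $s$ is.

## V. SUMMARY AND DISCUSSION

We proved that Hebb's rule, applied only to the leaves, supports errorless retrieval throughout a hierarchy with at least logarithmic branching. Any reversing transfer function retrieves the ancestors below the loading $\alpha_*$. A matched transfer function retrieves both ancestors and leaves at small extensive loading. For regular hierarchies at small loading, sigmoid transfer gives the non-root states a relative basin radius of at most $C/s$.

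These results separate universal from ensemble-dependent features, as Ref. [16] proposed. The loadings in Eq. (2) depend only on the neuron. The guaranteed basin size and relaxation rate depend on the ensemble only through $K$. The shape of the forest enters through the reconstruction error.

The stationary theory of Ref. [16] suggests an interpretation. A covariance eigenvalue $\lambda$ contributes to its cross-talk variance in proportion to $\lambda^2/(1-\lambda U)^2$, where $U$ is the susceptibility. For negative $U$, this stays bounded as $\lambda$ grows. Our proof likewise uses the descending branch of $f$ to damp the large collective modes.

Several questions remain. The constants were not optimized, and the ancestor results need large families, so they do not explain the simulations of Ref. [16] with three descendants per block. The theorems give inner estimates of the basins and do not locate the re-entrant boundaries. Theorem 2 leaves open other kinds of retrieval above $\alpha_{\rm u}$. It would also be useful to find the largest loading for errorless retrieval of the leaves and the tolerance to a mismatched slope.

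## APPENDIX A: Estimates for the pattern matrix

For $z=(u,u_0)$, write $v(z)=Au+u_0\zeta$. Expectations are taken at fixed $z$.

**Lemma 4.** *Let $\lambda\ge0$ and $R_0,\tau>0$, and let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz. Put $D_\lambda=1+\min(p,N/\lambda)$. With probability at least $1-e^{-2\tau^2N}$,*

$$
\Big|\frac1N\sum_i\chi(v_i(z))-\mathbb E\chi(v_1(z))\Big|\le4R_0\sqrt{D_\lambda/N}+\tau
$$

*for all $z$ with $Q(z)+\lambda|u|^2\le R_0^2N$.*

*Proof.* Work modulo the null space of this quadratic form, on which $v$ vanishes almost surely. After a linear change of variables, the ellipsoid is the ball $|z'|\le R_0$ and $v_i(z)=\langle Y_i,z'\rangle$. The covariance of $Y_i$ is at most the identity, so $\mathbb E|Y_i|^2\le p+1$.

For a second bound, put $\xi'=\xi-\mathbb E[\xi\zeta]\zeta$ and write $v_1=u\cdot\xi'/\sqrt p+u_0'\zeta$. Since $Q(z)\ge N(u_0')^2$, Cauchy–Schwarz gives $|Y_1|^2\le1+N|\xi'|^2/(p\lambda)$. Hence $\mathbb E|Y_i|^2\le D_\lambda$.

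Symmetrization and contraction [20, Theorem 4.12] bound the expected supremum by

$$
\frac{4R_0}N\,\mathbb E\Big|\sum_i\epsilon_iY_i\Big|\le4R_0\sqrt{D_\lambda/N},
$$

where the $\epsilon_i$ are independent uniform signs. One site changes the supremum by at most $1/N$, so the bounded-differences inequality finishes the proof. ∎

*Proof of Lemma 1(a).* We use a small-ball argument [21]. By homogeneity, assume $Q(z)+\lambda|u|^2=N$. If $Q(z)<N/2$, then $Q(z)\le\lambda|u|^2$.

Otherwise, Eq. (4) and the Paley–Zygmund inequality give $\mathbb E\min(|v_1|,1)\ge4c_0$, with $c_0=c_0(K)>0$. Apply Lemma 4 with $R_0=1$, $\tau=c_0$ and a large constant $\lambda$. For large $N$, it gives

$$
\sum_i\min(|v_i|,1)\ge2c_0N .
$$

After one term is omitted, the sum is still at least $c_0N$. This proves Eq. (9). For small $\alpha$, the same argument works with $\lambda=0$, because $D_0=p+1$. ∎

*Proof of Lemma 1(b).* Fix $0<\tau\le1$ and set

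$$
\Gamma=(I+\tau B/\alpha)^{-1},\qquad Y_i=\Gamma^{1/2}\xi_i/\sqrt p .
$$

Then $|Y_i|\le1$. The covariance $T$ of $Y_i$ satisfies $\|T\|\le1/(\tau N)$ and $\operatorname{Tr}T\le1$. Let $G$ be the Gram matrix of the $Y_i$.

For fixed unit vectors $g,g'$ with disjoint supports, the sums $Z=\sum g_iY_i$ and $Z'=\sum g_i'Y_i$ are independent. Apply Eq. (4) first to $Z'$. Then linearize the square with a Gaussian vector and apply it to $Z$. For $\lambda^2K^4\|T\|^2\le1/2$, this gives

$$
\mathbb Ee^{\lambda\langle Z,Z'\rangle}
\le\mathbb Ee^{\lambda^2K^2Z^{\mathsf T}TZ/2}
\le\det(I-\lambda^2K^4T^2)^{-1/2}
\le e^{\lambda^2K^4/(\tau N)} .
$$

The choice $\lambda=\tau^2N/(8K^4)$ yields

$$
\mathbb P\big(\langle Z,Z'\rangle>\tau/4\big)\le\exp\big[-\tau^3N/(64K^4)\big].
$$

Take $1/4$-nets of the unit spheres on all supports of size at most $\delta N$. They contain at most $(9e/\delta)^{2\delta N}$ pairs. For small $\delta$, a union bound shows that, with probability at least $1-e^{-cN}$, we have $\|G_{FF'}\|\le\tau/2$ for all disjoint sets $F,F'$ of this size.

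Let $g$ be a unit vector supported on $S$, and let $F$ be a uniformly random subset of $S$. Then

$$
\sum_{i\ne j}g_ig_jG_{ij}=4\,\mathbb E_F\big[g_F^{\mathsf T}Gg_{S\setminus F}\big]\le\tau .
$$

Thus $\|G_{SS}\|\le1+\tau$, and

$$
|(Au)_S|^2\le(1+\tau)\,u^{\mathsf T}\Gamma^{-1}u=(1+\tau)\big[|u|^2+\tau Q(u,0)\big].
$$

Part (a) gives $Q(u,0)\le C(|Au|^2+|u|^2)$, with $C$ independent of $\tau$. A small $\tau$ proves Eq. (10). ∎

## APPENDIX B: Nearly binary states

We need a tree analogue of the Friedgut–Kalai–Naor theorem [22].

**Lemma 5.** *Let $v$ be a linear form in the vertex variables of a hierarchy, with $\mathbb E(v^2-1)^2\le\epsilon$. Then $\min_{w,\pm}\mathbb E(v\mp\zeta^w)^2\to0$ as $\epsilon\to0$, at a rate depending only on $b_+$.*

*Proof.* Join the roots to an auxiliary vertex by edges of zero correlation. The edge signs are independent, and each takes either value with probability at least $(1-b_+)/2$.

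Cutting an edge splits $v$ into two sums, $v=V+V'$. Reversing that edge sign changes $v^2$ to $(V-V')^2$ and changes probabilities by a bounded factor. Hence $\mathbb E((V-V')^2-1)^2\le C\epsilon$, and subtraction gives $\mathbb E(VV')^2\le C\epsilon$. The variables $V^2$ and $V'^2$ depend on disjoint sets of edge signs. One side therefore has second moment at most $C\sqrt\epsilon$.

Orient each edge away from such a side. A finite oriented tree has a sink $w$. Write

$$
v\zeta^w=\text{const}+\sum_jV_j=m+Y,\qquad\mathbb EY=0,
$$

where $V_j$ is $\zeta^w$ times the sum over the $j$th branch at $w$. The $V_j$ are independent, and $\mathbb EV_j^2\le C\sqrt\epsilon$.

Each $|V_j-\mathbb EV_j|$ is the modulus of a linear form in the vertex variables, so Eq. (4) bounds its moments. The third and fourth cumulants of $Y$ therefore satisfy $|\kappa_3|+|\kappa_4|\le C\epsilon^{1/4}$. Now

$$
\epsilon\ge\operatorname{Var}(v^2)=4m^2\,\mathbb EY^2+2(\mathbb EY^2)^2+4m\kappa_3+\kappa_4 .
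$$

Since $m^2+\mathbb EY^2=\mathbb Ev^2\to1$, we obtain $\mathbb EY^2\to0$ and $|m|\to1$. The sink is not the auxiliary vertex, for which $m=0$. ∎

*Proof of Theorem 4.* At a $\beta$-binary equilibrium, put $x=\varphi(a)$, $u=A^{\mathsf T}x$ and $y=Au=a+x$. Since $\varphi(\pm\theta)=0$,

$$
|x|^2\le C\beta N,\qquad|u|^2=\langle x,y\rangle\le C\sqrt\beta\,N .
$$

Equation (9) gives $Q(u,0)\le CN$. For any vertex as target, the points $(u,0)$ and $(u,\pm\theta)$ thus lie in the ellipsoid of Lemma 4 with $\lambda=\beta^{-1/2}$ and $R_0=C$. Apply that lemma with $\tau=\beta^{1/4}$ to the at most $2p$ vertices and to the two functions

$$
\chi_1(v)=\min\big(\big||v|-\theta\big|,1\big),\qquad\chi_2(v)=\min(|v|,1).
$$

For large $N$, all discrepancies are at most $C\beta^{1/4}$.

Let $v=u\cdot\xi/\sqrt p$ for a fresh site. The bound for $\chi_1$ gives $\mathbb E\chi_1(v)\le C\beta^{1/4}$. Equation (4) bounds $\mathbb Ev^8$, so $\mathbb E(v^2-\theta^2)^2\to0$ uniformly as $\beta\to0$.

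Lemma 5 supplies a vertex $w$ and a sign with $\mathbb E(v\mp\theta\zeta^w)^2\to0$. Together with the bound on $|u|$, this gives $\sigma_w\to0$. The bound for $\chi_2$ gives

$$
\frac1N\sum_i\min\big(|y_i\mp\theta\zeta_i^w|,1\big)\to0 .
$$

Since $|a-y|^2\le C\beta N$, the fraction of readout errors also tends to zero. ∎

## APPENDIX C: Basins under sigmoid transfer

*Proof of Theorem 5.* For nondecreasing $\varphi$ and $x=\varphi(a)$, the energy [23]

$$
\mathcal H(a)=-\tfrac12x^{\mathsf T}(AA^{\mathsf T}-I)x+\sum_i\int_0^{a_i}z\varphi'(z)\,dz
$$

satisfies $\dot{\mathcal H}=-\langle\dot a,\dot x\rangle\le0$ almost everywhere. At an equilibrium, put $y=a+x=\Xi m$, where $m=\Xi^{\mathsf T}x/p$. Then $|m|^2=\langle x,y\rangle/p$. Reversing the potentials on a set $S$ changes the energy by

$$
2\big(\langle x_S,y\rangle-|\Xi^{\mathsf T}x_S|^2/p\big). \tag{C1}
$$

It suffices to make this negative.

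Let $w$ be the represented vertex and $w'$ its parent. Define

$$
\Lambda_w=\sum_{\mu}\big(\mathbb E\,\zeta^w\xi^\mu\big)^2,
$$

where the sum runs over the leaves in the subtree of $w$. Regularity gives

$$
\Lambda_{w'}\ge sb^2\Lambda_w,\qquad|m^{w'}|^2=1/\Lambda_{w'},\qquad\big|\mathbb E[\xi n^w]\big|^2\le\Lambda_w. \tag{C2}
$$

For $N$ independent isotropic sub-Gaussian vectors in dimension at most $cN$, the sample covariance is within $\tau$ of the identity in operator norm with probability at least $1-2e^{-cN}$. Here $c$ depends on $\tau$ and the sub-Gaussian constant [24, Theorem 4.6.1]. After whitening, apply this to the linear forms in $(\xi,\zeta^w,\zeta^{w'})$, with a small fixed $\tau$. We work on these events for all $w$, together with the small-loading form of Eq. (9).

Put $\bar y=|y|/\sqrt N$, which is positive because $a\ne0$. These events give $|y|_1\ge c\bar yN$. By the Cauchy–Schwarz and Markov inequalities, the set

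$$
T=\{i:c\bar y\le|y_i|\le C\bar y\}
$$

has at least $cN$ elements. Let $\bar x=\min_{i\in T}|x_i|$. For a sigmoid, $|x_i|$ is nondecreasing in $|y_i|$, while $|x_i|/|y_i|$ is nonincreasing. Hence $|x_j|\le\bar x\max(1,C|y_j|/\bar y)$ for all $j$. It follows that $|x|\le C\bar x\sqrt N$ and $\bar x>0$.

The vectors $y$ and $a$ have the same signs, and $\zeta_i^wn_i^w\ge1-b$. For small $\delta_2$, therefore,

$$
\langle y,n^w\rangle\ge(1-b)|y|_1-3\sqrt{\delta_2N}\,|y|\ge c\bar yN .
$$

The covariance estimate and Eq. (C2) bound the same quantity above by $N|m|\sqrt{\Lambda_w}+2\tau\bar yN$. For small $\tau$, this gives $\bar y^2\le C\Lambda_w|m|^2\le C\Lambda_w\bar x\bar y/\alpha$, so

$$
\bar y\le C\Lambda_w\bar x/\alpha. \tag{C3}
$$

By Eq. (7) and the covariance estimate, $|\Xi m^{w'}-\zeta^{w'}|^2\le CN/s$. For large $s$, the set $T$ thus contains at least $cN$ sites on which $|(\Xi m^{w'})_i|\ge1/2$ and $x_i(\Xi m^{w'})_i$ has a common sign. For any subset $S$ of these sites,

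$$
\frac{|\Xi^{\mathsf T}x_S|^2}p\ge\frac{\langle x_S,\Xi m^{w'}\rangle^2}{p|m^{w'}|^2}
\ge\frac{\Lambda_{w'}\,\bar x\,\#S}{4p}\,|x_S|_1 .
$$

On the other hand, Eq. (C3) gives

$$
\langle x_S,y\rangle\le\frac{C\Lambda_w\bar xN}p\,|x_S|_1 .
$$

By Eq. (C2), the expression (C1) is negative for $\#S=\lceil CN/s\rceil$ with a large enough constant. Such a subset exists when $s\ge s_0$. ∎
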